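# How Much More Sample-Efficient Are Convolutional Nets than Fully-Connected Nets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Arora (2021) gave a single task in $\mathbb R^d$ that a convolutional net learns from $O(1)$ samples and on which every orthogonal equivariant algorithm needs $\Omega(d^2)$. Such algorithms include SGD on fully-connected nets from Gaussian initialization. We show that the gap can be larger than quadratic. Our task is to decide whether a Gaussian image has a pixel very close to zero. A three-parameter convolutional net reaches expected error $\varepsilon$ with $3/\varepsilon$ samples, while the best orthogonal equivariant algorithm needs $\Theta(d^2\log d+d^2/\varepsilon)$. There is a sharp threshold at $\frac12d^2\log_2d$ samples, below which its error tends to $1/2$. At constant error, the order $d^2\log d$ is the largest possible for targets computed by piecewise polynomial networks of bounded depth and polynomial size. We also prove a tight $\Theta(d^2/\varepsilon)$ bound for the original task, answering an open problem of Li, Zhang and Arora, and raise their bound for permutation equivariant algorithms, such as Adam, from $\Omega(d)$ to the optimal $\Omega(d\log d)$.

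## 1 Introduction

Convolutional nets ("ConvNets") usually need less image data than fully-connected ("FC") nets. Expressiveness cannot explain this, because a wide FC net can represent any given ConvNet. An explanation has to involve training.

Li, Zhang and Arora (2021), henceforth LZA, gave one by developing an idea of Ng (2004). Standard training of an FC net is *orthogonal equivariant*: rotating all training and test inputs leaves the predictions unchanged. LZA showed that every such algorithm needs $\Omega(d^2)$ samples to learn which half of a Gaussian vector has the larger norm, while a ConvNet needs $O(1)$.

Two questions remain. The first concerns the error $\varepsilon$. Their single-task bound grows roughly as $d^2/\sqrt\varepsilon$, and they ask for a single task requiring $\Omega(d^2/\varepsilon)$ samples. The second concerns the dimension. A rotation has $\binom d2$ degrees of freedom, so one might expect $d^2$ to be the largest possible cost of equivariance.

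We answer both with one task. The input is $x\sim N(0,I_d)$, and the label says whether the image contains a *dead pixel*:
$$h_{\rm dead}(x)=\operatorname{sign}\Big[t-\min_i|x_i|\Big].$$
Here $t\asymp1/d$ makes the two labels equally likely. The ConvNet for this task is that of LZA, with global min pooling in place of average pooling. An equivariant algorithm, in contrast, has to find the pixel basis to accuracy about $1/d$. This takes $\log_2d$ bits for each degree of freedom, and a label supplies one bit. We prove that this count is asymptotically exact, and that a smaller sample is of almost no use for prediction.

The table compares the sample complexities of equivariant algorithms. In every row, the sample complexity of the ConvNet is bounded independently of $d$.

| Symmetry | Setting | LZA | This paper |
|---|---|---|---|
| Orthogonal | One task, constant error | $\Omega(d^2)$ for a small $\varepsilon_0$ | $(\frac12+o(1))d^2\log_2d$ for every fixed $\varepsilon<\frac12$ |
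| Orthogonal | The task of LZA, error $\varepsilon$ | $\Omega(d^2\varepsilon^{-1/2+O(1/d)})$ | $\Theta(d^2/\varepsilon)$ |
| Orthogonal | One target, worst input distribution | $\Omega(d^2/\varepsilon)$ | $\Theta(d^2\log d/\varepsilon)$ |
| Permutation | One task, constant error | $\Omega(d)$ | $\Theta(d\log d)$ |

No target computed by a piecewise polynomial network of bounded depth and polynomial size can force more than $O(d^2\log d/\varepsilon)$ samples. For these networks we therefore obtain the largest order of lower bound that orthogonal equivariance can give.

**Extension to adaptive algorithms.** Adam and AdaGrad on FC nets are equivariant under permutations but not under all rotations. For them we use the task of detecting two adjacent white pixels in a sparse random image. This gives the last row of the table.

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 explains the ideas informally. Section 5 states the results and proves the main theorem from four lemmas. The appendices contain all remaining proofs.

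## 2 Related Works

Ng (2004) introduced lower bounds for rotation invariant learners, and Warmuth, Kotłowski and Amid (2021) proved related bounds for sparse linear targets. LZA is the closest work to ours. We use its framework, its reduction to learning an orbit, and its bilinear subfamily of the quadratic task.

Wang and Wu (2023) separated the effects of locality and weight sharing on a noisy regression task, with an $\Omega(d^2)$ bound for FC nets. Lahoti et al. (2024) studied a signal moving among $k$ patches of size $m$, so that $d=km$. Their bound for FC nets is $\Omega(k^2m)$ at a fixed noise level. Zheng (2026) proved quadratic bounds for equivariant learning of wireless measurements with noisy labels. All these bounds are at most quadratic in $d$, and we know of no earlier solution to the open problem of LZA.

Mori and Weber (2026) compare the online SGD dynamics of convolutional and locally connected nets. Malach and Shalev-Shwartz (2021) and Abbe and Boix-Adserà (2022) prove computational limitations of gradient training. Our lower bounds place no restriction on computation or gradient precision.

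Our tools come from fixed-distribution learning (Benedek and Itai, 1991; Long, 1995) and from the study of version space volumes (Haussler, Kearns and Schapire, 1994). Bounding information by means of a mixture code is classical (Haussler and Opper, 1997; Yang and Barron, 1999). Nokleby and Beirami (2021) derive realizable lower bounds from mutual information and VC dimension.

Our threshold is an *all-or-nothing* transition, as in Reeves, Xu and Zadik (2019). Niles-Weed and Zadik (2021) prove such transitions for noiseless models, including group testing, which our task resembles. They assume a finite parameter set and an agreement probability that depends only on an inner product. Neither assumption holds for the dead pixel task, and our main technical work is to control its agreement probability on the whole orthogonal group.

## 3 Notation and Preliminaries

A *task* $P=P_{\mathcal X}\diamond h$ draws $x\sim P_{\mathcal X}$ in $\mathbb R^d$ and labels it $h(x)\in\{\pm1\}$. The error of a hypothesis $\hat h$ is $\Pr[\hat h(x)\ne h(x)]$. We set $\operatorname{sign}[0]=1$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $G$ is a compact subgroup of $O(d)$ with Haar probability measure $\mu$.

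**Definition 3.1 (Equivariant algorithms).** A possibly randomized algorithm $\mathcal A$ is *$G$-equivariant* if, for every dataset and every $U\in G$, the hypotheses $\mathcal A(\{Ux_i,y_i\})\circ U$ and $\mathcal A(\{x_i,y_i\})$ have the same distribution.

**Definition 3.2 (Sample complexity).** $\mathcal N^*(\mathcal A,P,\varepsilon)$ is the least number of i.i.d. samples with which $\mathcal A$ has expected error at most $\varepsilon$ on $P$. Its minimum over $G$-equivariant algorithms is $\mathcal N_G(P,\varepsilon)$. The infimum of their expected errors with $n$ samples is $\mathcal E_G(P,n)$. We omit the subscript when $G=O(d)$.

The algorithms in these definitions may be designed for $P$. Since samples can be ignored, $\mathcal E_G(P,n)$ is nonincreasing in $n$.

### 3.1 Parametric models and tasks

Our ConvNets have one channel, global pooling and an affine output layer. The main one has filter size one:
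$$\mathsf{CNN}[w,a,b](x)=a\min_i(wx_i)^2+b.$$
Equivalently, it applies max pooling to the activation $-z^2$. We write $\mathsf{ERM}_{\sf CNN}$ for any rule that returns the sign of such a net with the fewest training errors.

For $g\sim N(0,1)$, define $q$ and $t$ by
$$q=\Pr[|g|\le t]=1-2^{-1/d}.$$
Then $dq\le\ln2$ and $2dt/\sqrt{2\pi}\to\ln2$. In particular $t\asymp1/d$. The two Gaussian tasks are
$$P_{\rm dead}=N(0,I_d)\diamond h_{\rm dead},\qquad P_{\rm quad}=N(0,I_d)\diamond\operatorname{sign}\Big[\sum_{i\le d/2}x_i^2-\sum_{i>d/2}x_i^2\Big].$$
Both have balanced labels. The second is the task of LZA.

### 3.2 Equivariance and training algorithms

LZA (Table 1 and Appendix C) show that SGD on an FC net with an i.i.d. Gaussian first layer is $O(d)$-equivariant. This holds at any width and depth, and with momentum or $\ell_2$ regularization. They also show that Adam, AdaGrad and $\ell_p$ regularization with i.i.d. initialization give permutation equivariant algorithms.

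Suppose $G$ preserves $P_{\mathcal X}$. Put
$$h_U(x)=h(Ux),\qquad\rho(U)=\Pr[h(x)\ne h(Ux)].$$
Then $h_U$ and $h_V$ disagree with probability $\rho(VU^{-1})$.

An equivariant algorithm has the same error distribution for every target $h_U$. We may therefore evaluate it in the following *planted experiment*. Draw $U\sim\mu$ and independent inputs $X=(x_1,\dots,x_n)$, and reveal $X$ and $Y=(h_U(x_i))_{i\le n}$.

For $y\in\{\pm1\}^n$, let
$$\Gamma_y=\{R\in G:h_R(x_i)=y_i\text{ for all }i\},\qquad Z(y)=\mu(\Gamma_y).$$
Given $X$, the labels $Y$ have law $Z$. Given $(X,Y)$, the matrix $U$ is uniform on $\Gamma_Y$.

The *Gibbs algorithm* draws a fresh uniform $V\in\Gamma_Y$ and returns $h_V$, or a constant if $Z(Y)=0$. It is equivariant by invariance of $\mu$. Since $RU\in\Gamma_Y$ with probability $(1-\rho(R))^n$, every measurable $\phi\ge0$ satisfies
$$\mathbb E\big[Z(Y)\,\phi(VU^{-1})\big]=\int\phi\,(1-\rho)^n\,d\mu.\tag{1}$$

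## 4 Warm-up Examples and Proof Overview

This section is informal, and no proof depends on it.

### 4.1 Example 1: the missing factor for the quadratic task

The Benedek–Itai argument compares the number of hypotheses to be distinguished with the number of labelings of the sample. For $P_{\rm quad}$, LZA find $(c/\varepsilon)^p$ separated hypotheses, where $p=\binom{d/2}2$. They bound the number of labelings by Sauer's lemma with exponent about $2p$. The mismatch of exponents gives $n\gtrsim p/\sqrt\varepsilon$.

We count only typical labelings. Describing the rotation to accuracy $\sigma$ takes $p\log(C/\sigma)$ bits. After that, only points with margin $O(\sigma)$ have uncertain labels, and these labels take $O(n\sigma)$ bits. At $\sigma=p/n$ we get $(Cn/p)^p$ typical labelings, and hence $n\gtrsim p/\varepsilon$.

This task can give no more, because its rotations are signs of quadratic forms, a class of VC dimension $O(d^2)$.

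### 4.2 Example 2: a task that is sensitive to small rotations

Moving each pixel by much more than $t\asymp1/d$ changes which pixels are dead. One therefore expects about $d^{\binom d2}$ essentially different rotations of $h_{\rm dead}$, and a threshold at $\binom d2\log_2d$ samples.

A learner might try to find only a fraction $\alpha$ of the pixel directions. These already account for a fraction $2\alpha-\alpha^2$ of the degrees of freedom. They raise the probability of agreeing with a label from $1/2$ to about $2^{\alpha-1}$, a gain of only $\alpha$ bits. Since $2\alpha-\alpha^2\ge\alpha$, partial recovery offers no shortcut.

### 4.3 Proof overview

For $U\in O(d)$, we measure how close column $i$ is to a coordinate axis by
$$\theta_i(U)=\min_j\sqrt{1-U_{ji}^2}.$$
We prove two estimates that hold for every $U$. The first says that columns with $\theta_i\gg1/d$ contribute almost no correlation between $h_{\rm dead}$ and its rotation. It locates the threshold. The second bounds $\rho(U)$ below by a constant times the average of $\min(1,d\theta_i)$. It gives the rate beyond the threshold.

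## 5 Lower Bounds

We first relate equivariant learning to the distribution of $\rho$. For $m>0$ and measurable $F\subseteq G$, write
$$M(m;F)=\int_F(1-\rho)^m\,d\mu,\qquad M(m)=M(m;G).$$
Call $(B,\ell)$ *admissible* if $B\subseteq G$ has positive measure and some measurable $f:\mathbb R^d\to\mathbb R$ satisfies
$$\mathbb E_x\ln\big(1+e^{-h(x)f(Rx)}\big)\le\ell\qquad\text{for all }R\in B.$$

**Theorem 5.1.** Suppose $G$ preserves $P_{\mathcal X}$, and let $n\ge1$.

(a) If $(B,\ell)$ is admissible and $\varepsilon,z>0$, every $G$-equivariant algorithm satisfies
$$\Pr[\text{error}\le\varepsilon]\le\frac{n\ell}z+\frac{e^z\,\mu(\rho\le2\varepsilon)}{\mu(B)}.$$

(b) If $(B,\ell)$ is admissible and $0<\tau<1$, the Gibbs algorithm has expected error at most
$$\frac1{\tau n}\Big(n\ell+\ln\frac{M((1-\tau)n)}{\mu(B)}\Big).$$

(c) If $\gamma\ge0$ and $1-2\rho\le\gamma$ outside $F$, then
$$\mathcal E_G(P,n)\ge\frac12-\frac12\Big(\gamma+2\sqrt{2^nM(n;F)}\Big)^{1/2}.$$

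The proof is in Appendix C.1.

### 5.1 $\Omega(d^2\log d+d^2/\varepsilon)$ lower bound for orthogonal equivariance on a single task

Let $p=\binom d2$ and $n_d=p\log_2d$.

**Theorem 5.2 (Main theorem).** For every $\eta\in(0,1)$ there is $C_\eta$ such that the following hold for all sufficiently large $d$.

1. If $n\le(1-\eta)n_d$, then $\mathcal E(P_{\rm dead},n)\ge\frac12-C_\eta d^{-\eta/20}$.
2. If $n\ge(1+\eta)n_d$, then $c\,d^2/n\le\mathcal E(P_{\rm dead},n)\le C_\eta d^2/n$.

Consequently, for large $d$ and uniformly in $0<\varepsilon\le1/3$,
$$\mathcal N(P_{\rm dead},\varepsilon)=\Theta\big(d^2\log d+d^2/\varepsilon\big).$$
For each fixed $\varepsilon\in(0,\frac12)$, we have $\mathcal N(P_{\rm dead},\varepsilon)=(\frac12+o(1))\,d^2\log_2d$.

In contrast, $\mathcal N^*(\mathsf{ERM}_{\sf CNN},P_{\rm dead},\varepsilon)\le3/\varepsilon$, and gradient descent on the second layer realizes $\mathsf{ERM}_{\sf CNN}$.

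The proof uses four lemmas, proved in Appendix C.2. In all of them $P=P_{\rm dead}$, $G=O(d)$, and $d$ exceeds an absolute constant.

**Lemma 5.3 (Decorrelation).** Let $1\le K\le\sqrt d$, and let $\alpha_K(U)$ be the fraction of indices $i$ with $\theta_i(U)\le K/d$. Then for every $U$,
$$1-\rho(U)\le2^{\alpha_K(U)-1+\kappa},\qquad\text{where }\kappa=CK^{-1/5}.$$

**Lemma 5.4 (Local separation).** There is an absolute $c_0\in(0,1)$ such that for every $U$,
$$\rho(U)\ge\frac{c_0}d\sum_i\min\big(1,d\theta_i(U)\big).$$

**Lemma 5.5 (Volumes).**

(a) For $0<r\le1/\log_2d$, we have $\mu(\rho\le r)\le(Cr/d)^p$.

(b) For $\eta\in(0,1)$, $d\ge d_0(\eta)$ and $m\ge(1+\eta)n_d$, we have $M(m)\le(Cd/m)^p$.

**Lemma 5.6 (Admissibility).** For each $0<\sigma\le1$ there is an admissible pair $(B,4\sigma)$ with $\mu(B)\ge(\sigma/(16d))^p$.

*Proof of Theorem 5.2.* **Below the threshold.** Take $K=d^{\eta/2}$, so that $\kappa=Cd^{-\eta/10}$. Let $F=\{\alpha_K\ge8\kappa/\eta\}$. Outside $F$, Lemma 5.3 gives, for large $d$,
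$$1-2\rho\le2^{9\kappa/\eta}-1\le9\kappa/\eta.$$
By Lemma A.1(b) and a union bound over sets of $\alpha d$ columns,
$$\mu(\alpha_K=\alpha)\le d^{2\alpha d}(K/d)^{\alpha p}=d^{\,2\alpha d-(1-\eta/2)\alpha p}.$$
On this set, $2^n(1-\rho)^n\le d^{(1-\eta)(\alpha+\kappa)p}$. Suppose $\alpha\ge8\kappa/\eta$, and take $d$ large enough that $2d\le\eta p/4$. The product of the two bounds is then at most
$$d^{\,2\alpha d-\eta\alpha p/2+\kappa p}\le d^{-\eta\alpha p/4+\kappa p}\le d^{-\kappa p}.$$
There are at most $d$ such values of $\alpha$, so $2^nM(n;F)\le d^{1-\kappa p}\le\kappa^2$ for large $d$. Theorem 5.1(c) gives part 1.

**Lower bound above the threshold.** Put $\sigma=p/n\le1/\log_2d$. Apply Theorem 5.1(a) with the pair from Lemma 5.6, with $z=16p$, and with $\varepsilon=c_1\sigma$ for some $c_1\le1/2$. By Lemma 5.5(a),
$$\Pr[\text{error}\le c_1p/n]\le\tfrac14+(32e^{16}Cc_1)^p.$$
For a small absolute $c_1$ this is at most $1/2$. The expected error is then at least $c_1p/(2n)$.

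**Upper bound above the threshold.** Use the same pair and put $\tau=\eta/4$. Then $(1-\tau)n\ge(1+\eta/2)n_d$. By Theorem 5.1(b) and Lemma 5.5(b), the Gibbs algorithm has expected error at most
$$\frac1{\tau n}\Big(4p+p\ln\Big[\frac{Cd}{(1-\tau)n}\cdot\frac{16dn}p\Big]\Big)=O\Big(\frac p{\eta n}\Big).$$

**Sample complexity.** The claim for fixed $\varepsilon$ follows because $\eta$ is arbitrary and $d^2/n_d\to0$. For the uniform claim, take $\eta=1/2$. Part 1 rules out $n\le n_d/2$. For larger $n$, part 2 gives
$$\mathcal E(P_{\rm dead},n)\ge\mathcal E(P_{\rm dead},3n)\ge cd^2/(3n).$$
The Gibbs algorithm gives the matching upper bound.

**The ConvNet.** Its hypotheses are constants or thresholds, of either orientation, in the continuous random variable $\xi(x)=\min_i|x_i|$. The target corresponds to $(w,a,b)=(1,-1,t^2)$.

For $\varepsilon\le1/2$, consider the two intervals of $\xi$-probability $\varepsilon$ immediately to the left and right of $t$. If the sample meets both, every consistent hypothesis has error at most $\varepsilon$. Thus $\Pr[\text{error}>\varepsilon]\le2(1-\varepsilon)^n$. Integrating bounds the expected error by
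$$\frac2{n+1}+2^{-n}\le\frac3{n+1}.$$

Finally, as in LZA, fix $w$ at its Gaussian initial value, which is nonzero almost surely. The total logistic loss is smooth and convex in $(a,b)$. Its infimum is zero, since the sample is almost surely strictly separable. Gradient descent with a sufficiently small step therefore brings it below $\ln2$ in finitely many steps, and the net then makes no training errors. ∎

### 5.2 $\Omega(d^2/\varepsilon)$ lower bound for the quadratic task

Theorem 5.2 already answers the open problem of LZA. The rate they asked for also holds on their own task.

**Theorem 5.7.** There is an absolute $\varepsilon_0>0$ such that, uniformly over even $d\ge4$ and $0<\varepsilon\le\varepsilon_0$,
$$\mathcal N(P_{\rm quad},\varepsilon)=\Theta(d^2/\varepsilon).$$

### 5.3 The largest possible lower bound

Call a feedforward network *$L$-bounded* if it has at most $L$ layers and $d^L$ units, and each unit is of one of two kinds.

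- It takes the maximum or minimum of some inputs and units from earlier layers.
- It applies an activation to an affine combination of inputs and units from earlier layers. The activation is polynomial of degree at most $L$ on each of at most $L$ intervals partitioning $\mathbb R$.

For fixed $L$, this covers ConvNets of bounded depth and polynomial size with ReLU or square activations and average or max pooling.

**Theorem 5.8 (All distributions, single hypothesis).** If $h$ is the sign of an $L$-bounded network, then for every $P_{\mathcal X}$, $d\ge2$ and $\varepsilon\in(0,1)$,
$$\mathcal N(P_{\mathcal X}\diamond h,\varepsilon)\le C_L\,d^2\log d/\varepsilon.$$
Conversely, for large $d$ and $0<\varepsilon\le1/8$, the distribution $P_{\mathcal X}=(1-8\varepsilon)\delta_0+8\varepsilon N(0,I_d)$ satisfies
$$\mathcal N(P_{\mathcal X}\diamond h_{\rm dead},\varepsilon)\ge n_d/(64\varepsilon).$$

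Here, unlike in Theorems 5.2 and 5.7, the hard distribution depends on $\varepsilon$. It still does not depend on the algorithm. The class $\mathsf{CNN}$ has VC dimension two, so its sample complexity is bounded independently of $d$ under every distribution.

### 5.4 $\Omega(d\log d)$ lower bound for permutation equivariance

Let $P_{\rm pair}$ have independent pixels $x_i\in\{0,1\}$ of mean $\nu=\sqrt{(\ln2)/d}$. The label is $+1$ exactly when $x_i=x_{i+1}=1$ for some $i$, with cyclic indices. Let $S_d$ be the group of permutation matrices.

**Theorem 5.9.** Fix $\eta\in(0,1)$. If $n\le(1-\eta)d\log_2d$, then $\mathcal E_{S_d}(P_{\rm pair},n)\ge\frac12-o(1)$. ERM over a two-layer ConvNet with filter size two and max pooling needs only $O(1/\varepsilon)$ samples on this task. Moreover, every task $P$ satisfies $\mathcal N_{S_d}(P,\varepsilon)=O(d\log d/\varepsilon)$.

## 6 Conclusion

The cost of equivariance depends on the dimension of the group and on how accurately the hidden basis must be found. Min pooling makes the second factor grow with $d$. This gives a separation of $d^2\log d$ against $O(1)$, the largest order that orthogonal equivariance can force for the networks of Section 5.3.

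As in LZA, the labels are noiseless and the ConvNet is matched to the task. The extra logarithm relies on features at scale $1/d$. Our upper bounds for equivariant algorithms are information-theoretic, and SGD on an FC net may need many more samples.

## A Some Basic Inequalities

**Lemma A.1.** Let $\mu$ be Haar measure on $O(d)$, where $d\ge2$, and let $p=\binom d2$.

(a) For $0<s\le1$, we have $\mu(\|R-I\|_2\le s)\ge(s/16)^p$.

(b) Let $S\subseteq[d]$ have size $k$, and put $p_k=p-\binom{d-k}2$. For all $r,\lambda>0$,
$$\mu(\theta_i\le r\text{ for all }i\in S)\le d^kr^{p_k},\qquad\int e^{-\lambda d\sum_{i\in S}\theta_i}\,d\mu\le d^k\lambda^{-p_k}.$$
If $k=\alpha d$, then $p_k\ge(1-(1-\alpha)^2)p\ge\alpha p$.

*Proof.* (a) This is a standard covering estimate (see Szarek, 1998). The skew-symmetric matrices of spectral norm at most $\pi$ have an $s$-net of size at most $(1+2\pi/s)^p\le(8/s)^p$. The exponential maps this ball onto $SO(d)$ and is 1-Lipschitz on it. So $(8/s)^p$ translates of $\{\|R-I\|_2\le s\}$ cover a set of measure $1/2$.

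(b) Let $\omega$ be a uniform unit vector in $\mathbb R^{m+1}$, with $m\ge1$. Then $1-\omega_1^2$ has density proportional to $u^{m/2-1}(1-u)^{-1/2}$ on $[0,1]$. The second factor is increasing, so this law stochastically dominates the law with density proportional to $u^{m/2-1}$. Hence $\Pr[1-\omega_1^2\le r^2]\le r^m$. The same bound is trivial for $m=0$.

Expose the columns in $S$ in order. The $l$-th is uniform on the unit sphere of a subspace of dimension $m+1$, where $m=d-l$. Each $e_j$ projects onto this subspace with norm at most one. A union bound over $j$ gives, conditionally on the earlier columns,
$$\Pr[\theta_i\le r]\le dr^m,\qquad\mathbb Ee^{-\lambda d\theta_i}\le d\int_0^\infty\lambda d\,e^{-\lambda dr}r^m\,\mathrm dr=\frac{d\cdot m!}{(\lambda d)^m}\le d\lambda^{-m}.$$
Multiply these bounds and use $\sum_{l\le k}(d-l)=p_k$. The last claim follows from $\binom{\beta d}2\le\beta^2p$ with $\beta=1-\alpha$. ∎

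**Lemma A.2.** Let $a,a'$ be jointly Gaussian, each standard, with $\mathbb E(a-a')^2\le s^2\le1$. For every real $u$,
$$\mathbb E\big[|a-a'|\,\mathbf 1[u\text{ lies between }a\text{ and }a']\big]\le s^2.$$

*Proof.* The midpoint $(a+a')/2$ is independent of $a-a'$. Its variance is at least $3/4$, so its density is at most one. The event confines it to an interval of length $|a-a'|$. ∎

We also use the elementary inequality
$$\ln(1+e^{-yz})\le e^{-|z|}+|z|\,\mathbf 1[yz<0]\qquad(y=\pm1,\ z\in\mathbb R).\tag{2}$$

## B An Upper Bound with VC Dimension

**Lemma B.1.** If $\{h_U:U\in G\}$ has VC dimension at most $D$, then one $G$-equivariant algorithm has expected error at most $2D/n$ on $P_{\mathcal X}\diamond h$ for every $P_{\mathcal X}$.

*Proof.* For a class of VC dimension at most $D$, the one-inclusion predictor has expected error at most $2D/n$ for every input distribution and every target in the class (Haussler, Littlestone and Warmuth, 1994). Symmetrize it as in LZA: draw $R\sim\mu$, train on $(Rx_i,y_i)$, and predict at $Rx$. The result is equivariant by invariance of $\mu$. Given $R$, the target is $h_{R^{-1}}$, which lies in the class. ∎

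## C Omitted Proofs

### C.1 Proof of Theorem 5.1

For (a) and (b), let $f$ witness admissibility. Given $X$, define a probability distribution on $\{\pm1\}^n$ by
$$Q(y)=\int_G\prod_{i=1}^n\frac1{1+e^{-y_if(Rx_i)}}\,d\mu(R).$$
Restrict the integral to $BU$ and apply Jensen's inequality. This gives
$$Q(Y)\ge\mu(B)e^{-\Lambda},\qquad\Lambda=\frac1{\mu(B)}\int_B\sum_i\ln\big(1+e^{-h(Ux_i)f(RUx_i)}\big)\,d\mu(R).\tag{3}$$
Here $\Lambda\ge0$, and $\mathbb E\Lambda\le n\ell$ because $Ux_i\sim P_{\mathcal X}$.

**(a)** Call $y$ typical if $Q(y)\ge\mu(B)e^{-z}$. For each $X$ there are at most $e^z/\mu(B)$ typical labelings. By (3) and Markov's inequality, $Y$ is typical except with probability at most $n\ell/z$.

Fix $X$ and the algorithm's randomness, both independent of $U$. Each typical labeling produces one hypothesis. By the triangle inequality, the matrices $U$ for which this hypothesis has error at most $\varepsilon$ lie in a translate of $\{\rho\le2\varepsilon\}$. A union bound proves (a).

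**(b)** Nonnegativity of relative entropy and (3) give
$$\mathbb E\ln Z(Y)\ge\mathbb E\ln Q(Y)\ge\ln\mu(B)-n\ell.$$
Apply Jensen's inequality to (1) with $\phi=e^{\tau n\rho}$. Since $e^\rho(1-\rho)\le1$,
$$\mathbb E\ln Z(Y)+\tau n\,\mathbb E\rho(VU^{-1})\le\ln\int e^{\tau n\rho}(1-\rho)^n\,d\mu\le\ln M((1-\tau)n).$$
The expected error of the Gibbs algorithm is $\mathbb E\rho(VU^{-1})$, so (b) follows.

**(c)** Let $\bar h(x)=\mathbb E[h_U(x)\mid X,Y]$. The matrices $U$ and $V$ are i.i.d. given $(X,Y)$. So for any algorithm,
$$1-2\,\mathbb E[\text{error}]\le\mathbb E|\bar h(x)|\le\big(\mathbb E\bar h(x)^2\big)^{1/2}=\big(\mathbb E[1-2\rho(VU^{-1})]\big)^{1/2}.$$
The last expectation is at most $\gamma+\Pr[VU^{-1}\in F]$. For every $\zeta>0$, identity (1) with $\phi=\mathbf 1_F$ gives
$$\Pr[VU^{-1}\in F]\le\Pr[Z(Y)<\zeta]+\frac{M(n;F)}\zeta\le2^n\zeta+\frac{M(n;F)}\zeta.$$
Optimizing over $\zeta$ proves (c). ∎

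### C.2 Proofs of the lemmas for Theorem 5.2

Write $h=h_{\rm dead}$. Subscripts on $x$ now denote coordinates. For a fixed $U$, let
$$D=\{x:|(Ux)_j|>t\text{ for all }j\}.$$
This set has probability $1/2$.

*Proof of Lemma 5.3.* Put $\alpha=\alpha_K(U)$ and $J=\{i:\theta_i>K/d\}$. Let $A=\{x:|x_i|>t\text{ for all }i\in J\}$, so that $\Pr[A]=2^{\alpha-1}$. Both classifiers are balanced, and therefore
$$1-\rho(U)=2\Pr[h(x)=h(Ux)=-1]\le2\Pr[A\cap D].\tag{4}$$
We show that $A$ and $D$ are nearly independent by resampling the small coordinates of $x$.

Put $H=K^{2/5}\in[1,d^{1/5}]$, and define $T$ by $\Pr[|g|\le T]=Hq$. Then $t\le T\le CH/d$. Visit the indices $i\in J$ in order. Whenever $|x_i|\le T$, replace $x_i$ by an independent standard Gaussian conditioned on $[-T,T]$. Each step preserves $N(0,I_d)$. Call the final vector $x'$.

*Step 1: the event $x'\in A$ is nearly independent of $x$.* We have
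$$\psi(x):=\Pr[x'\in A\mid x]=\prod_{i\in J}\big(1-H^{-1}\mathbf 1[|x_i|\le T]\big).$$
The mean of $\psi$ is $\Pr[A]$. Its variance is
$$(1-2q+q/H)^{|J|}-(1-2q+q^2)^{|J|}\le dq/H\le1/H.$$
By Cauchy–Schwarz,
$$\Pr[x'\in A,\ x\in D]\le\tfrac12\Pr[A]+H^{-1/2}.\tag{5}$$

*Step 2: resampling rarely changes membership in $D$.* Let $z\sim N(0,I_d)$ be the vector just before index $i$ is visited. This step can change membership in $D$ only if $|z_i|\le T$ and, for some $j$,
$$\big|\,|(Uz)_j|-t\,\big|\le2T|U_{ji}|.$$
The latter condition confines $(Uz)_j$ to a set of length at most $8T|U_{ji}|$. Given $z_i$, this variable is Gaussian with variance $1-U_{ji}^2>0$. So the step changes membership with probability at most
$$Hq\cdot8T\sum_j\frac{|U_{ji}|}{\sqrt{1-U_{ji}^2}}.$$
At most one $j$ has $U_{ji}^2>1/2$, and its term is at most $1/\theta_i\le d/K$. The other terms sum to at most $\sqrt{2d}\le\sqrt2\,d/K$. Summing over $i\in J$ gives
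$$\Pr[\mathbf 1_D(x)\ne\mathbf 1_D(x')]\le CH^2/K.\tag{6}$$

Now $x'$ is standard Gaussian, and $H^{-1/2}=H^2/K=K^{-1/5}$. Hence (4)–(6) give $1-\rho(U)\le2^{\alpha-1}+CK^{-1/5}$. Since $2^{\alpha-1}\ge1/2$, the error term can be moved into the exponent by enlarging $C$. ∎

*Proof of Lemma 5.4.* Fix $i$ with $\theta=\theta_i>0$, and let row $j$ attain the minimum defining $\theta_i$. Up to a sign, which does not affect $D$,
$$(Ux)_j=\sqrt{1-\theta^2}\,x_i+\theta w,\qquad w=\langle a,x\rangle,$$
where $a\perp e_i$ is a unit vector. Define
$$E_i=\{t-\min(t,\theta)\le x_i\le t,\ \ 2\le w\le3\}.$$
Then $\Pr[E_i]\ge c\min(t,\theta)$. On $E_i$ we have $0\le x_i\le t$, while
$$|(Ux)_j|\ge(1-\theta)x_i+2\theta\ge t-\theta-\theta t+2\theta>t.$$

*Claim.* Let $\mathcal B$ be an orthonormal family with $b_i^2\le1/2$ for all $b\in\mathcal B$. Then
$$\sum_{b\in\mathcal B}\Pr\big[|\langle b,x\rangle|\le t\mid E_i\big]\le3/4.$$

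To prove the claim, put $s_b=b_i^2+\langle b,a\rangle^2$ and write
$$\langle b,x\rangle=b_ix_i+\langle b,a\rangle w+\sqrt{1-s_b}\,g.$$
Conditionally on $E_i$, the variables $x_i,w,g$ are independent, $g$ is standard Gaussian, and $w$ has density at most 3. The vectors with $s_b\le0.1$ contribute at most
$$\frac{2dt}{\sqrt{2\pi\cdot0.9}}=\frac{\ln2}{\sqrt{0.9}}+o(1)<0.74.$$
There are at most 20 other vectors, since $\sum_bs_b\le2$. For each of them, the squared coefficients of $w$ and $g$ sum to at least $1/2$, so one coefficient has magnitude at least $1/2$. The conditional density of $\langle b,x\rangle$ is therefore at most 6. These vectors contribute at most $240t=o(1)$, which proves the claim.

Apply the claim to the rows of $U$ other than row $j$. They qualify because $|U_{ji}|$ is the largest magnitude in a unit column. This gives $\Pr[D\mid E_i]\ge1/4$. Apply it also to $\{e_k:k\ne i\}$. This shows that, given $E_i$, the expected number of dead pixels of $x$ is at most 2.

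Set $E_i=\emptyset$ when $\theta_i=0$. Let $\Sigma=\sum_i\Pr[E_i]$ and $W=\mathbf 1_D\sum_i\mathbf 1_{E_i}$. We may assume $\Sigma>0$. The two applications of the claim give $\mathbb EW\ge\Sigma/4$ and $\mathbb EW^2\le2\Sigma$. If $W>0$, then $h(x)=1$ and $h(Ux)=-1$. Hence
$$\rho(U)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac\Sigma{32}\ge c\sum_i\min(t,\theta_i).$$
The lemma follows from $t\asymp1/d$. ∎

*Proof of Lemma 5.5.* Put $r_0=c_0^2/2$. We first prove
$$\int_{\rho\le r_0}e^{-m\rho}\,d\mu\le(Cd/m)^p\qquad\text{for all }m\ge n_d.\tag{7}$$

Let $\lambda=c_0m/d$, so that $\lambda\ge\frac12c_0d\ln d$. The function $\lambda/\ln\lambda$ is increasing for $\lambda\ge e$. For large $d$ it follows that $\lambda/\ln\lambda\ge c_0d/4$.

Partition the domain of (7) according to the set $S=\{i:\theta_i<1/d\}$, and put $j=d-|S|$. By Lemma 5.4, only sets with $j\le r_0d/c_0=c_0d/2$ occur. By Lemmas 5.4 and A.1(b), each such set contributes at most
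$$e^{-\lambda j}\int e^{-\lambda d\sum_{i\in S}\theta_i}\,d\mu\le d^d\lambda^{-p}\exp\Big(-\lambda j+\binom j2\ln\lambda\Big)\le d^d\lambda^{-p}.$$
There are at most $2^d$ sets, and $(2d)^d\le16^p$. This proves (7).

**(a)** For large $d$ we have $r\le r_0$. Use (7) with $m=p/r\ge n_d$. It gives $\mu(\rho\le r)\le e^p(Cdr/p)^p$, which has the required form because $p\asymp d^2$.

**(b)** By (7), it remains to treat $\{\rho>r_0\}$. Take $K=\ln d$, so that $\kappa=o(1)$. Partition this set according to $\beta=1-\alpha_K$. By Lemma A.1(b), the part with a given $\beta$ has measure at most
$$(2d)^d(K/d)^{(1-\beta^2)p}\le2^{-(1-\beta^2)n_d+o(n_d)},$$
uniformly in $\beta$.

On this part, Lemma 5.3 and the inequality $1-r_0\le2^{-r_0}$ give $1-\rho\le2^{-b}$, where $b=\max(r_0,\beta-\kappa)$. Since $\beta^2\le b+\kappa$, the part contributes to $M(m)$ at most
$$2^{-n_d-b(m-n_d)+o(n_d)}\le d^{-p}\,2^{-r_0\eta m/2+o(n_d)}.$$
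Here we used $m-n_d\ge\eta m/2$. For $d\ge d_0(\eta)$, the sum over the $d+1$ values of $\beta$ is at most $d^{-p}2^{-r_0\eta m/4}$.

Finally, $m/p\ge\log_2d$, so $2^{-r_0\eta m/(4p)}\le p/m$ for large $d$. The sum is therefore at most $(p/(dm))^p\le(d/m)^p$. ∎

*Proof of Lemma 5.6.* Put $s=\sigma/d$ and $B=\{\|R-I\|_2\le s\}$. Lemma A.1(a) gives the bound on $\mu(B)$. Let $f(x)=(t-\xi(x))/s$, where $\xi(x)=\min_i|x_i|$.

Fix $R\in B$ and put $x'=Rx$. The density of $\xi(x')$ is at most $d$, so $\mathbb Ee^{-|f(x')|}\le2ds$.

Suppose $h(x)f(x')<0$. If $h(x)=1$, let $i$ minimize $|x_i|$. Otherwise let $i$ minimize $|x_i'|$. In both cases $t$ lies between $|x_i|$ and $|x_i'|$, and $|t-\xi(x')|\le|x_i-x_i'|$. In particular, one of $\pm t$ lies between $x_i$ and $x_i'$.

Since $\mathbb E(x_i-x_i')^2\le s^2$ for every fixed $i$, we may sum Lemma A.2 over all $i$ and both signs. This gives
$$\mathbb E\big[|f(x')|\,\mathbf 1[h(x)f(x')<0]\big]\le2ds.$$
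By (2), the expected logistic loss is at most $4ds=4\sigma$. ∎

### C.3 Proof of Theorem 5.7

**Upper bound.** Signs of quadratic forms have VC dimension at most $d(d+1)/2$. Apply Lemma B.1.

**Lower bound.** Let $k=d/2$, and in this proof let $p=\binom k2$. For $i\le k$, put $u_i=(x_i+x_{k+i})/\sqrt2$ and $v_i=(x_i-x_{k+i})/\sqrt2$. This orthogonal change of variables does not affect the error of an equivariant algorithm, and it turns the target into $\operatorname{sign}\langle u,v\rangle$. It suffices to use the subgroup $G=O(k)$ acting on $v$.

We first recall the distance estimate of LZA. For a uniform unit vector $\omega\in\mathbb R^k$,
$$\rho(U)=\frac{\mathbb E\,\angle(\omega,U\omega)}\pi\ge\frac{\mathbb E\|(U-I)\omega\|}\pi\ge\frac{\|U-I\|_F}{\pi\sqrt{3k}}.$$
For the last step, let $A=U-I$ and $g\sim N(0,I_k)$. Then $\mathbb E\|Ag\|^2=\|A\|_F^2$ and $\mathbb E\|Ag\|^4\le3\|A\|_F^4$. Hölder's inequality gives $\mathbb E\|Ag\|\ge\|A\|_F/\sqrt3$, and also $\mathbb E\|Ag\|\le\sqrt k\,\mathbb E\|A\omega\|$.

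Since $\theta_i\le\|(U-I)e_i\|$, Cauchy–Schwarz gives $\rho(U)\ge\frac1{6k}\sum_i\theta_i$. Use Lemma A.1(b) in dimension $k$, with all columns and $\lambda=1/(6r)$. For every $r>0$, it yields
$$\mu(\rho\le r)\le e^{k^2}k^k(6r)^p\le(Cr)^p.$$

Next let $n\ge p$ and $\sigma=p/n$. Put $B=\{\|R-I\|_2\le\sigma\}$ and $f(u,v)=\langle u,v\rangle/(\sigma\|v\|)$. Given $v$ and $R\in B$, the variables $\langle u,v\rangle/\|v\|$ and $\langle u,Rv\rangle/\|v\|$ satisfy the hypothesis of Lemma A.2 with $s=\sigma$. Each term on the right of (2) then has expectation at most $\sigma$. So $(B,2\sigma)$ is admissible, and $\mu(B)\ge(\sigma/16)^p$.

Theorem 5.1(a) with $z=8p$ gives, for a small absolute $c_1$,
$$\Pr[\text{error}\le c_1p/n]\le\tfrac14+(32e^8Cc_1)^p\le\tfrac12.$$
By monotonicity, $\mathcal E(P_{\rm quad},n)\ge\frac{c_1}2\min(1,p/n)$ for all $n$. Take $\varepsilon_0=c_1/4$. ∎

### C.4 Proof of Theorem 5.8

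**Upper bound.** We follow the partition argument of Bartlett, Maiorov and Meir (1998), with the entries of $U$ as parameters. We use Warren's bound in the following form (Goldberg and Jerrum, 1995): a list of $m\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables has at most $(8e\Delta m/W)^W$ sign vectors in $\{-,0,+\}^m$.

Suppose $\{h_U:U\in\mathbb R^{d\times d}\}$ shatters $n\ge d^2$ points. We refine a partition of $\mathbb R^{d\times d}$ layer by layer. After stage $l$, on each part, the value of every unit in the first $l$ layers at each of the $n$ points is a polynomial in $U$ of degree at most $L^l$.

On a given part, the activation pieces and pooling winners in the next layer are determined by the signs of at most $nd^{C_L}$ polynomials of degree at most $L^L$. Refining by these signs completes the next stage. One further refinement fixes the output signs. By Warren's bound, after enlarging $C_L$,
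$$2^n\le\big(nd^{C_L}\big)^{(L+1)d^2}.$$
Hence $n=O_L(d^2\log d)$, and Lemma B.1 applies.

**Lower bound.** Suppose $n\le n_d/(64\varepsilon)$. By Markov's inequality, with probability at least $3/4$ there are at most $n_d/2$ nonzero samples. Condition on their positions. Rotations fix the origin, so the algorithm is an equivariant function of the nonzero samples, which are i.i.d. from $P_{\rm dead}$.

By Theorem 5.2(1), its expected error on a Gaussian test point is then at least $1/3$. Its overall expected error is at least $8\varepsilon\cdot\frac34\cdot\frac13=2\varepsilon$. ∎

### C.5 Proof of Theorem 5.9

**Lower bound.** Consider a graph on $[d]$ with $m$ edges and maximum degree at most four. It has at most $6d$ unordered pairs of adjacent edges. The Harris and Janson inequalities (Janson, Łuczak and Ruciński, 2000, Chapter 2) give
$$(1-\nu^2)^m\le\Pr[\text{no edge has both endpoints equal to }1]\le e^{-m\nu^2+6d\nu^3}.$$
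This probability is therefore $2^{-m/d}+O(d^{-1/2})$.

Each permuted target $h_U$ tests the edges of a Hamiltonian cycle on $[d]$. If this cycle shares $k=\alpha d$ edges with the original one, their union has $(2-\alpha)d$ edges. Inclusion–exclusion gives
$$1-\rho(U)=2^{\alpha-1}+O(d^{-1/2})\le2^{\alpha-1+C/\sqrt d}.$$

For $1\le k<d$, any $k$ edges of the original cycle form some number $j\le k$ of paths. Exactly $2^{j-1}(d-k-1)!$ of the $(d-1)!/2$ Hamiltonian cycles contain them. A union bound gives
$$\mu(\alpha=k/d)\le d\,2^k/k!,$$
and this also holds for $k=d$. For $k\ge d/\ln d$, the right side is at most $d^{-(1-o(1))k}$, uniformly in $k$.

Let $F=\{\alpha\ge1/\ln d\}$. Outside $F$ we have $1-2\rho\le o(1)$. For $n\le(1-\eta)d\log_2d$,
$$2^nM(n;F)\le\sum_{d/\ln d\le k\le d}d^{-(\eta-o(1))k+C\sqrt d}=o(1).$$
Theorem 5.1(c) gives the lower bound.

**Upper bounds.** Use the ConvNet
$$\operatorname{sign}\Big[a\max_i(w_1x_i+w_2x_{i+1})+b\Big].$$
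It equals the target when $a=w_1=w_2=1$ and $b=-3/2$. On binary images, its output depends only on which of the four patterns $00,01,10,11$ occur. It therefore realizes at most $2^{16}$ functions. A consistent hypothesis has error above $\varepsilon$ with probability at most $2^{16}e^{-n\varepsilon}$, so its expected error is $O(1/n)$.

Finally, the permutation orbit of any target has at most $d!$ elements, and hence VC dimension at most $d\log_2d$. Lemma B.1 gives the last claim. ∎
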